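# A Short Proof of the Approximate Subdifferential Formula for the Difference of Two Vector Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ammar, Laghdir, Ed-dahdah and Hanine expressed the strong approximate subdifferential of a difference $H-K$ of vector convex mappings as an intersection of star differences. We give a short proof of their formula by comparing affine minorants, using no outside result except the strict separation theorem. As in their theorem, the ordering cone is closed, and $K$ is convex, star lower semicontinuous, and weak regular $\gamma$-subdifferentiable at the reference point for all $\gamma\ge0$. The cone may have empty interior, and $H$ need only be finite at the reference point. In the degenerate case where the cone is the whole space, the formula holds exactly when $\operatorname{dom}H\subset\operatorname{dom}K$.

**Keywords:** approximate subdifferential; star difference; affine minorant; DC vector programming

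**MSC:** 90C46; 90C26; 90C29

## 1. Introduction

Many nonconvex optimization problems have an objective that is a difference of convex (DC) functions (see [1]). Hiriart-Urruty [2] described the global minimizers of such a function by inclusions between approximate subdifferentials. Martínez-Legaz and Seeger [3] extended his criterion to a formula for the approximate subdifferential of the difference. For vector mappings, duality is studied in [4] and approximate efficiency in [5,6].

The subject of this note is the vector formula of Ammar, Laghdir, Ed-dahdah and Hanine ([7] Theorem 2). Their proof is a reduction to the scalar theorem of [3]. It passes to real functions and back by a scalarization theorem for the strong subdifferential [8], and it uses interior points of the ordering cone to match real errors with vector errors.

Our aim is to prove the formula without any of these three tools. To a linear operator $T$ we attach a mapping $M$, which is an affine perturbation of $H$. Then $T$ lies in the left side of the formula when $K\le M$, and in the right side when every continuous affine minorant of $K$ lies below $M$. One inclusion is thus the transitivity of the order. The other holds because the regularity hypothesis lifts the affine minorants of each scalarization of $K$ to affine minorants of $K$.

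The argument keeps the assumptions of [7] on $K$ and the closedness of the cone. It drops the convexity of $H$, the semicontinuity of $H$, and the nonempty interior of the cone, and it yields the theorem of [3] as a special case. The statement in [7] needs one small correction: if the cone is the whole space, the formula is true only when $\operatorname{dom}H\subset\operatorname{dom}K$ (Remark 1).

The underlying scalar ideas are classical. Comparing functions through their sets of minorants is a basic device of abstract convexity [9], and the link between affine minorants and approximate subgradients appears, for instance, in ([10] Proposition 1). That only the subtracted function needs to be convex is familiar from Toland–Singer duality [11,12].

The closest vector argument known to us is due to El Maghri [5] (see also [6] Theorem 2). It turns an approximate subgradient of $K$ at an arbitrary point into one at the reference point, and it also needs no convexity of $H$. However, that theorem concerns efficient and weakly efficient points, and it assumes that $K$ has strong approximate subgradients at every point of its domain. We neither assume nor need to prove such a property.

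Section 2 fixes the notation. Section 3 proves the formula and then identifies the mappings $K$ for which it holds with every $H$. Section 4 deduces an optimality condition, and Section 5 concludes.

## 2. Preliminaries

Throughout, $E$ and $G$ are real Hausdorff locally convex spaces with duals $E^*$ and $G^*$, and $L(E,G)$ is the space of continuous linear operators from $E$ to $G$. A convex cone $G_+\subset G$ containing $0$ defines the preorder
$$z\le z'\iff z'-z\in G_+ .$$
Its dual cone is $G_+^*:=\{g^*\in G^*:\langle g^*,z\rangle\ge0\ \ \forall z\in G_+\}$.

We add to $G$ an element $+\infty$ strictly above all vectors and an element $-\infty$ strictly below them. As in [7], for $z\in G$,
$$(+\infty)\pm z=+\infty,\qquad z-(+\infty)=-\infty,\qquad (+\infty)-(+\infty)=+\infty .$$
Inequalities between mappings are pointwise, and a vector is identified with the corresponding constant mapping.

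A mapping $K:E\to G\cup\{+\infty\}$ has domain $\operatorname{dom}K:=\{x:K(x)\in G\}$, and it is proper if this set is nonempty. It is $G_+$-convex if
$$K(\alpha x+(1-\alpha)y)\le\alpha K(x)+(1-\alpha)K(y),\qquad\forall x,y\in\operatorname{dom}K,\ \forall\alpha\in[0,1].$$
For $g^*\in G_+^*\setminus\{0\}$, the function $g^*\circ K$ is given the value $+\infty$ outside $\operatorname{dom}K$. It is convex whenever $K$ is $G_+$-convex.

If $\Phi:E\to G\cup\{\pm\infty\}$ is finite at $\tilde x$ and $\epsilon\in G_+$, its strong $\epsilon$-subdifferential [13] is
$$\partial^s_\epsilon\Phi(\tilde x):=\{T\in L(E,G):T(x-\tilde x)-\epsilon\le\Phi(x)-\Phi(\tilde x)\ \ \forall x\in E\}.$$
For real functions with the usual order, we omit the superscript $s$.

The only result used without proof is the strict separation theorem ([14] Theorem 3.4): *if $C$ is a nonempty closed convex subset of a real locally convex space and $p\notin C$, then some continuous linear functional $\varphi$ satisfies $\sup_C\varphi<\varphi(p)$.*

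## 3. Approximate Subdifferential of the Difference of Two Vector Mappings

We begin with the set operation that appears in the formula.

**Definition 1** ([15])**.** For $B,C\subset L(E,G)$, the star difference is
$$B\boxminus C:=\{T\in L(E,G):T+C\subset B\}.$$
In particular, $B\boxminus\emptyset=L(E,G)$.

We use separation in two textbook forms (for the second, see [16] Proposition I.3.1). Their usual proofs are included for completeness.

**Lemma 1.**

1. *If $G_+$ is closed and $z\in G\setminus G_+$, then $\langle g^*,z\rangle<0$ for some $g^*\in G_+^*\setminus\{0\}$.*
2. *A proper, convex, lower semicontinuous function $f:E\to\mathbb R\cup\{+\infty\}$ is the pointwise supremum of its continuous affine minorants.*

**Proof.** 1. Separation gives $g^*$ with $\langle g^*,z\rangle<\inf_{G_+}g^*$. Since $G_+$ is a cone, this finite infimum equals $0$.

2\. Let $x\in E$, and let $r<f(x)$ be real. Separating $(x,r)$ from the epigraph of $f$ gives a continuous affine function $u$ and a real number $s$ such that
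$$u(x)>sr,\qquad u(y)\le st\quad\text{whenever } f(y)\le t\in\mathbb R .$$
Letting $t\to+\infty$ shows that $s\ge0$. If $s>0$, then $u/s$ is a minorant of $f$ exceeding $r$ at $x$. If $s=0$, then $u\le0$ on $\operatorname{dom}f$ and $u(x)>0$, so $x\notin\operatorname{dom}f$. The first case therefore occurs at any point of $\operatorname{dom}f$ and provides a continuous affine minorant $a$. For large $n$, the minorant $a+nu$ exceeds $r$ at $x$. $\square$

A mapping $K$ is *star $G_+$-lower semicontinuous* if $g^*\circ K$ is lower semicontinuous on $E$ for each $g^*\in G_+^*\setminus\{0\}$. For $\gamma\geq0$, it is *weak regular $\gamma$-subdifferentiable* at $\tilde x\in\operatorname{dom}K$ (see [7,8]) if
$$\partial_\gamma(g^*\circ K)(\tilde x)=\bigcup_{\substack{\eta\in G_+^\gamma\\ \langle g^*,\eta\rangle=\gamma}}g^*\circ\partial^s_\eta K(\tilde x),\qquad\forall g^*\in G_+^*\setminus\{0\},\tag{1}$$
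where $G_+^0:=\{0\}$ and $G_+^\gamma:=G_+$ for $\gamma>0$.

**Theorem 1.** *Let $H,K:E\to G\cup\{+\infty\}$, $\tilde x\in\operatorname{dom}H\cap\operatorname{dom}K$ and $\epsilon\in G_+$. Then*
$$\partial^s_\epsilon(H-K)(\tilde x)\subseteq\bigcap_{\eta\in G_+}\left\{\partial^s_{\eta+\epsilon}H(\tilde x)\boxminus\partial^s_\eta K(\tilde x)\right\}.\tag{2}$$
*Equality holds under the following two conditions:*

1. *$K$ is $G_+$-convex, star $G_+$-lower semicontinuous, and weak regular $\gamma$-subdifferentiable at $\tilde x$ for all $\gamma\ge0$;*
2. *$G_+$ is closed, and either $G_+\ne G$ or $\operatorname{dom}H\subset\operatorname{dom}K$.*

**Proof.** Translating the variable and subtracting constants affects neither the subdifferentials nor the hypotheses. We may therefore assume that $\tilde x=0$ and $H(0)=K(0)=0$.

Fix $T\in L(E,G)$ and put $M:=H-T+\epsilon$. By definition, $T$ belongs to the left side of (2) exactly when $T-\epsilon\le H-K$, that is,
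$$K\le M.\tag{3}$$
(Both inequalities hold outside $\operatorname{dom}H$, and both fail on $\operatorname{dom}H\setminus\operatorname{dom}K$.) Likewise, $A\in\partial^s_\eta K(0)$ means $A-\eta\le K$, and $T+A\in\partial^s_{\eta+\epsilon}H(0)$ means $A-\eta\le M$. So $T$ belongs to the right side exactly when
$$A-\eta\le K\ \Longrightarrow\ A-\eta\le M,\qquad\forall A\in L(E,G),\ \forall\eta\in G_+.\tag{4}$$
By transitivity, (3) implies (4). This proves (2).

Conversely, assume (4) and the two conditions. Let $g^*\in G_+^*\setminus\{0\}$, and let $e^*-\gamma$ be any continuous affine minorant of $g^*\circ K$, with $e^*\in E^*$ and $\gamma\in\mathbb R$. Evaluation at $0$ gives $\gamma\ge0$, so $e^*\in\partial_\gamma(g^*\circ K)(0)$. By (1), there are $A\in L(E,G)$ and $\eta\in G_+$ with $A-\eta\le K$ and $g^*\circ(A-\eta)=e^*-\gamma$. Hence (4) gives $e^*-\gamma\le g^*\circ M$. Taking the supremum over these minorants (Lemma 1(2)), we get
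$$g^*\circ K\le g^*\circ M,\qquad\forall g^*\in G_+^*\setminus\{0\}.\tag{5}$$

If $G_+\ne G$, such a $g^*$ exists by Lemma 1(1), and (5) forces $\operatorname{dom}H\subset\operatorname{dom}K$. If $G_+=G$, this inclusion is assumed. Thus $M(x)-K(x)\in G$ for every $x\in\operatorname{dom}H$, and this vector lies in $G_+$ by (5) and Lemma 1(1). This is (3). $\square$

**Remark 1.** The alternative in the second condition excludes only cases in which equality is false. Indeed, suppose that $G_+=G$. Then (4) holds for every $T$, while (3) says precisely that $\operatorname{dom}H\subset\operatorname{dom}K$. Equality in (2) is therefore equivalent to this inclusion.

For example, take $E=G=G_+=\mathbb R$, $\tilde x=0$ and $H=0$, with $K(0)=0$ and $K=+\infty$ elsewhere. The hypotheses printed in ([7] Theorem 2) hold, but the left side of (2) is empty and the right side is $L(E,G)$. Theorem 1 contains every instance of that theorem apart from these false degenerate ones.

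The scalar formula, which is an input to the proof in [7], now follows as a special case.

**Corollary 1** (cf. [3])**.** *Let $H,K:E\to\mathbb R\cup\{+\infty\}$ be finite at $\tilde x$, with $K$ convex and lower semicontinuous. For every $\epsilon\ge0$,*
$$\partial_\epsilon(H-K)(\tilde x)=\bigcap_{\eta\ge0}\left\{\partial_{\eta+\epsilon}H(\tilde x)\boxminus\partial_\eta K(\tilde x)\right\}.$$

**Proof.** Apply Theorem 1 with $G=\mathbb R$ and $G_+=[0,+\infty[$. Condition (1) holds because $\partial_\gamma(cK)(\tilde x)=c\,\partial_{\gamma/c}K(\tilde x)$ for $c>0$. $\square$

The reformulations (3) and (4) also show exactly what the formula requires of $K$. No convexity of $K$ or closedness of $G_+$ is assumed in the next statement.

**Proposition 1.** *Let $K:E\to G\cup\{+\infty\}$, $\tilde x\in\operatorname{dom}K$ and $\epsilon\in G_+$. The following assertions are equivalent:*

1. *Equality holds in (2) for every $H:E\to G\cup\{+\infty\}$ that is finite at $\tilde x$.*
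2. *If $x\ne\tilde x$, $z\in G$, and $a(x)\le z$ for every continuous affine mapping $a\le K$, then $K(x)\le z$.*

**Proof.** Normalize as in the proof of Theorem 1. Every continuous affine minorant $A-\eta$ of $K$ has $\eta\in G_+$, by evaluation at $0$. Thus (4) says that all these minorants lie below $M$.

Under the second assertion, (4) gives $K(x)\le M(x)$ for $x\ne0$. Since also $K(0)=0\le\epsilon=M(0)$, we obtain (3), and the first assertion follows.

Conversely, let $x$ and $z$ satisfy the premise of the second assertion. Put $H(0):=0$, $H(x):=z-\epsilon$, and $H:=+\infty$ elsewhere. Then $T=0$ satisfies (4). The first assertion gives (3), and hence $K(x)\le M(x)=z$. $\square$

## 4. Application to DC Vector Programming Problems

For an arbitrary set $C\subset E$, consider the problem
$$(P)\quad\begin{cases}\min\,(H(x)-K(x))\\ x\in C.\end{cases}$$
Given $\epsilon\in G_+$, a point $\tilde x\in C\cap\operatorname{dom}H\cap\operatorname{dom}K$ is an *$\epsilon$-minimizer* of $(P)$ if
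$$H(\tilde x)-K(\tilde x)-\epsilon\le H(x)-K(x),\qquad\forall x\in C.$$
Let $\delta^v_C$ be the mapping equal to $0$ on $C$ and to $+\infty$ elsewhere.

**Corollary 2.** *Let $H,K:E\to G\cup\{+\infty\}$, $\tilde x\in C\cap\operatorname{dom}H\cap\operatorname{dom}K$ and $\epsilon\in G_+$. Suppose that $G_+$ is closed, that $G_+\neq G$, and that $K$ satisfies the first condition of Theorem 1. Then $\tilde x$ is an $\epsilon$-minimizer of $(P)$ if and only if*
$$\partial^s_\eta K(\tilde x)\subset\partial^s_{\eta+\epsilon}(H+\delta^v_C)(\tilde x),\qquad\forall\eta\in G_+.$$

**Proof.** Being an $\epsilon$-minimizer means that $0\in\partial^s_\epsilon\big((H+\delta_C^v)-K\big)(\tilde x)$. Apply Theorem 1 to $H+\delta^v_C$ and $K$. $\square$

**Remark 2.** For $G_+\ne G$, the choice $C=E$ gives ([7] Proposition 1) without convexity or semicontinuity of $H$. The choice $H=0$ gives the criterion for maximizing $K$ over $C$ in ([7] Corollary 2) without convexity or closedness of $C$.

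## 5. Conclusions and Discussion

The formula of [7] says that the inequality $K\le M$ can be tested on the continuous affine minorants of $K$. Once it is read in this way, it follows directly from separation and the definition of regularity. This explains why, for a closed cone other than the whole space, nothing is required of $H$ beyond finiteness at the reference point, and why the interior of the cone plays no role.

Weak regularity enters only once, to lift a scalar affine minorant to a vector one. By Proposition 1, it can be replaced by any hypothesis that makes $K$ the pointwise least upper bound of its continuous affine minorants.
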